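\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\wop}{P^n_{\mathrm{WO}}}

\title{A short derivation of large classes of facets of the weak order polytope using bucket weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weak order polytope is the convex hull of the characteristic vectors of all rankings of $n$ alternatives with ties allowed. Escobedo and Yasmin proved that five classes of inequalities define facets of this polytope for every $n\ge4$, by generating $n(n-1)$ vertices on each face and row-reducing the resulting matrices. This paper gives a short, self-contained proof of their theorem. Once each alternative receives a weight of $1$, $-1$, or $0$, the five classes become instances of one inequality or its reverse. The slack of this inequality is half a sum of products of consecutive integers, which establishes validity and identifies the equality cases. The facet property then follows from four relations among coefficients, each with at most two terms. The same proof settles the conjecture of Escobedo and Yasmin on inequalities with three fixed alternatives.
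\end{abstract}

\section{Introduction}\label{sec:intro}

Rankings with ties arise when preferences are aggregated into a consensus \citep{aledo} and when models of individual choice are tested against data \citep{rds}. In both settings it is useful to know the facet defining inequalities (FDIs) of the weak order polytope $\wop$, whose vertices represent these rankings.

Full lists of FDIs are available for $n=4$ \citep{ff} and $n=5$ \citep{rds}. For general $n$, \citet{df} determined which of the clique partitioning inequalities of \citet{gw}, including the 2-partition inequalities, lift to FDIs of $\wop$. \citet{ey} proved that five classes of valid inequalities (VIs), named T1 and T2-1 to T2-4, are facet defining for all $n\ge4$. Class T1 is a lifted 2-partition inequality, so it also falls under the work of Doignon and Fiorini. For the four T2 classes, the proof of Escobedo and Yasmin is the only one we know of. It lists up to ten types of rankings that attain equality, generates $n(n-1)$ such rankings by an algorithm, and reduces their matrix in several stages to a symbolic $4\times4$ determinant. The values of $n$ at which a determinant vanishes are then handled separately.

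This work contributes a proof for all five classes that needs no list of ranking types, no matrix elimination, and no exceptional values of $n$. It rests on the observation that the T2 classes are 2-partition inequalities with one extra alternative of weight zero. Whether a ranking attains equality then depends only on the total weight of each group of tied alternatives and on its position relative to the extra alternative. A tied pair of total weight zero can therefore be placed anywhere, and this nearly determines the equation of the face. For the T2 classes the sizes of the two parts are irrelevant to the argument, so we also obtain Conjecture~1 of \citet{ey}.

Three ingredients are borrowed. Proving validity through products of consecutive integers is the classical argument for hypermetric inequalities \citep[see][]{dl}. Proving that a face is a facet by finding all equations it satisfies is the standard indirect method \citep[see][]{nw}. Moving a tied pair past its neighbors is the basic step of the Merge and Reverse procedure of \citet{ey}, and moving a single alternative in this way is familiar from lifting lemmas \citep[e.g.,][]{dr}. Here that step is applied to one neighbor at a time, so no sequence of vertices has to be tracked.

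Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:vi} states the five classes and proves their validity, and Section~\ref{sec:fdi} proves that they define facets. Section~\ref{sec:more} gives further consequences.

\section{Notation, Definitions, and Background}\label{sec:notation}

Let $N=\{1,\dots,n\}$, where $n\ge4$ throughout, and let $A_N$ be the set of ordered pairs of distinct elements of $N$.

\begin{definition}
A \emph{weak order} $W$ is a reflexive, transitive, and total relation $\succeq$ on $N$. Its \emph{characteristic vector} $x^W\in\{0,1\}^{A_N}$ has $x^W_{ij}=1$ exactly when $i\succeq j$. The polytope $\wop$ is the convex hull of these vectors.
\end{definition}

The classes of mutually tied alternatives are the \emph{buckets} of $W$. We list them from best to worst, separated by bars. Thus $12\,|\,4\,|\,3$ ties $1$ and $2$ for first place and puts $3$ last. The vectors of $ij\,|\cdots$ and $j\,|\,i\,|\cdots$, with the same remaining buckets, differ only in coordinate $(i,j)$. Hence $\wop$ has full dimension $n(n-1)$.

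\begin{definition}
An inequality $\pi x\le\pi_0$ is a VI if it holds on $\wop$. A weak order $W$ is \emph{tight} for it if $\pi x^W=\pi_0$. A VI is an FDI if the vectors of the tight weak orders have an affine hull of dimension $n(n-1)-1$.
\end{definition}

\begin{lemma}[Indirect method]\label{lem:indirect}
Let $\pi x\le\pi_0$ be a VI with $\pi\ne0$ and at least one tight weak order. Suppose that every $c\in\mathbb R^{A_N}$ for which $cx^W$ is constant over the tight $W$ is a multiple of $\pi$. Then the VI is an FDI.
\end{lemma}

\begin{proof}
These vectors $c$ form the orthogonal complement of the space spanned by the differences of tight vectors. The complement is the line spanned by $\pi$, so that space has dimension $n(n-1)-1$.
\end{proof}

The \emph{reverse} of an inequality is obtained by replacing each $x_{ij}$ with $x_{ji}$. This permutation of coordinates maps $\wop$ onto itself, so it preserves VIs and FDIs.

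\section{Deriving the Valid Inequalities}\label{sec:vi}

For class T1, fix $a\in N$ and let $J=N\setminus\{a\}$. For the T2 classes, fix distinct $a,b\in N$ and let $J=N\setminus\{a,b\}$. In either case, put
\[
Q(x)=\sum_{j\in J}(x_{aj}+x_{ja})-\sum_{j,j'\in J:\,j\ne j'}x_{jj'},
\]
where the second sum runs over ordered pairs. The five classes of \citet{ey}, who write $i_1,i_2$ for $a,b$, are as follows.\footnote{In their displays of T2-1 and T2-2, the term $x_{ji_2}$ or $x_{i_2j}$ is printed inside the sum over $j,j'$. It is counted once for each $j$, as their Figure~1 and their proofs specify. We read their Conjecture~1 in the same way.}
\begin{align}
Q(x)&\le 2-\tbinom{n-2}{2},\tag{T1}\\
Q(x)+x_{ab}-\textstyle\sum_{j\in J}x_{jb}&\le 2-\tbinom{n-3}{2},\tag{T2-1}\\
Q(x)+x_{ba}-\textstyle\sum_{j\in J}x_{bj}&\le 2-\tbinom{n-3}{2},\tag{T2-2}\\
Q(x)-x_{ba}+\textstyle\sum_{j\in J}x_{bj}&\le 3-\tbinom{n-4}{2},\tag{T2-3}\\
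Q(x)-x_{ab}+\textstyle\sum_{j\in J}x_{jb}&\le 3-\tbinom{n-4}{2}.\tag{T2-4}
\end{align}

To treat them together, let $S,T\subseteq N$ be disjoint nonempty sets whose union omits at most one alternative. The omitted alternative, if there is one, is called the \emph{pivot} and denoted by $b$. Assign the weights $w_i=1$ for $i\in S$, $w_i=-1$ for $i\in T$, and $w_b=0$. Write $w(B)=\sum_{i\in B}w_i$, $m=|S|+|T|$, and $\sigma=|S|-|T|$. The \emph{$(S,T)$-inequality} is
\begin{equation}\label{eq:ST}
\pi x:=\sum_{i\ne b}w_ix_{ib}-\sum_{(i,j)\in A_N}w_iw_jx_{ij}\ \le\ m-\frac{\sigma(\sigma-1)}{2}=:\pi_0,
\end{equation}
where the first sum is taken to be zero if there is no pivot. Without a pivot, and with $|S|\le|T|$, this is the 2-partition inequality of \citet{gw} in the tie variables $x_{ij}+x_{ji}-1$.

The choices in Table~\ref{tab:classes} give T1, T2-1, and T2-4. Classes T2-2 and T2-3 are the reverses of T2-1 and T2-4, respectively.

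\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\caption{Classes T1, T2-1, and T2-4 as $(S,T)$-Inequalities}\label{tab:classes}
\smallskip
\begin{tabular}{l|ccc|c|l}
Class & $S$ & $T$ & Pivot & $\sigma$ & $\pi_0$\\\hline
T1 & $\{a\}$ & $J$ & none & $2-n$ & $n-\binom{n-1}{2}=2-\binom{n-2}{2}$\\
T2-1 & $\{a\}$ & $J$ & $b$ & $3-n$ & $n-1-\binom{n-2}{2}=2-\binom{n-3}{2}$\\
T2-4 & $J$ & $\{a\}$ & $b$ & $n-3$ & $n-1-\binom{n-3}{2}=3-\binom{n-4}{2}$
\end{tabular}
\end{table}

Call a bucket \emph{upper} if it contains or precedes the pivot, and \emph{lower} otherwise. If there is no pivot, all buckets are lower.

\begin{theorem}[$(S,T)$ VI]\label{thm:vi}
Inequality \eqref{eq:ST} is a VI of $\wop$. A weak order is tight if and only if every upper bucket has weight $0$ or $1$ and every lower bucket has weight $0$ or $-1$.
\end{theorem}

\begin{proof}
Let $x=x^W$. Set $\varepsilon_B=1$ for each upper bucket $B$ of $W$ and $\varepsilon_B=-1$ for each lower one. The first sum in \eqref{eq:ST} is the total weight of the upper buckets, so
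\[
2\sum_{i\ne b}w_ix_{ib}=\sigma+\sum_B\varepsilon_B\,w(B).
\]
Next, $x_{ij}+x_{ji}$ equals $2$ if $i$ and $j$ share a bucket and $1$ otherwise. Since $\sum_iw_i^2=m$, this gives
\[
2\sum_{(i,j)\in A_N}w_iw_jx_{ij}=(\sigma^2-m)+\Bigl(\sum_Bw(B)^2-m\Bigr).
\]
Substituting both expressions into \eqref{eq:ST} yields
\[
2(\pi_0-\pi x)=\sum_Bw(B)\bigl(w(B)-\varepsilon_B\bigr).
\]
Each term is a product of two consecutive integers. It is therefore nonnegative, and it vanishes exactly when $w(B)\in\{0,\varepsilon_B\}$.
\end{proof}

\begin{example}
Let $S=\{1\}$, $b=2$, and $T=\{3,4,5\}$, which gives T2-1 for $n=5$. The weak order $2\,|\,134\,|\,5$ has bucket weights $0,-1,-1$ and is tight. In $134\,|\,2\,|\,5$ the bucket $134$ has become upper, and the slack is $(-1)(-2)/2=1$.
\end{example}

\section{Deriving the Facet Defining Inequalities}\label{sec:fdi}

In this section we assume that there is a pivot or that $|S|=1$, which covers every row of Table~\ref{tab:classes}. We fix a vector $c$ such that $cx^W$ is constant over the weak orders that are tight for \eqref{eq:ST}.

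\subsection{Building Blocks}

Merging two consecutive buckets $A\,|\,B$ raises $x_{ji}$ from $0$ to $1$ for $j\in B$ and $i\in A$, and changes nothing else. If the weak orders before and after the merge are both tight, it follows that
\begin{equation}\label{eq:merge}
\sum_{j\in B}\sum_{i\in A}c_{ji}=0.
\end{equation}

\begin{lemma}[Pair of weight zero]\label{lem:pair}
Tight weak orders exist, and for all $s\in S$, $t\in T$, and $u\in N\setminus\{s,t\}$,
\begin{equation}\label{eq:pair}
c_{us}+c_{ut}=0\qquad\text{and}\qquad c_{su}+c_{tu}=0.
\end{equation}
\end{lemma}

\begin{proof}
Rank $N\setminus\{s,t\}$ without ties: first $S\setminus\{s\}$, then the pivot if there is one, then $T\setminus\{t\}$. Every bucket meets the condition of Theorem~\ref{thm:vi}, since $S\setminus\{s\}$ is empty when there is no pivot. Now replace the bucket $u$ with any one of
\[
st\,|\,u,\qquad stu,\qquad u\,|\,st.
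\]
Because $w_s+w_t=0$, all three resulting weak orders are tight. The middle one is a merge of each of the other two, so \eqref{eq:merge} gives \eqref{eq:pair}.
\end{proof}

\subsection{Facet Proofs}

\begin{theorem}[$(S,T)$ FDI]\label{thm:fdi}
If there is a pivot or $|S|=1$, then \eqref{eq:ST} is an FDI of $\wop$ for every $n\ge4$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:indirect}, it suffices to show that $c=\lambda\pi$ for some $\lambda$.

\emph{Case 1: there is no pivot, and $S=\{a\}$.} For distinct $j,k\in T$, the relations \eqref{eq:pair} give
\[
c_{ak}=-c_{jk}=c_{ja}.
\]
As $|T|\ge3$, for any $k,k'\in T$ we can choose $j\in T\setminus\{k,k'\}$, and then $c_{ak}=c_{ja}=c_{ak'}$. So the displayed quantities have one value $\lambda$ for all $j\ne k$. This says that $c=\lambda\pi$.

\emph{Case 2: there is a pivot $b$.} Let $s\in S$ and $t\in T$. Place the rest of $S$ first and the rest of $T$ last, without ties, and between them put any one of
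\[
s\,|\,b\,|\,t,\qquad sb\,|\,t,\qquad sbt.
\]
All three weak orders are tight by Theorem~\ref{thm:vi}. Applying \eqref{eq:merge} to the two successive merges gives $c_{bs}=0$ and $c_{ts}+c_{tb}=0$. Together with \eqref{eq:pair} for $u=b$, this yields
\[
c_{bs}=c_{bt}=0\qquad\text{and}\qquad c_{sb}=-c_{tb}=c_{ts}=:\lambda.
\]
The value $\lambda$ does not depend on $t$, since it equals $c_{sb}$, nor on $s$, since it equals $-c_{tb}$. For any $s'\in S\setminus\{s\}$ and any $t'\in T\setminus\{t\}$, the relations \eqref{eq:pair} now give, respectively,
\begin{align*}
c_{ss'}&=-c_{ts'}=-\lambda, & c_{st}&=-c_{ss'}=\lambda,\\
c_{t't}&=-c_{t's}=-\lambda, & c_{st}&=-c_{t't}=\lambda.
\end{align*}
Since $n\ge4$, at least one of $s'$ and $t'$ exists, so $c_{st}=\lambda$. As $s$ and $t$ were arbitrary, every coordinate of $c$ has been determined, and $c=\lambda\pi$.
\end{proof}

The theorem of \citet{ey} is a special case.

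\begin{theorem}[T1 and T2 FDIs]\label{thm:main}
For every $n\ge4$, the inequalities T1, T2-1, T2-2, T2-3, and T2-4 are valid and facet defining for $\wop$.
\end{theorem}

\begin{proof}
Apply Theorems~\ref{thm:vi} and~\ref{thm:fdi} to the three rows of Table~\ref{tab:classes}, and then reverse T2-1 and T2-4.
\end{proof}

\section{Additional Insights and Consequences}\label{sec:more}

Conjecture~1 of \citet{ey} lists eight inequalities with three fixed alternatives, which they checked computationally for $5\le n\le10$. Up to the labeling of the fixed alternatives, these are the two inequalities below and their reverses.

\begin{corollary}[T3 FDIs]\label{cor:T3}
Let $n\ge5$, let $a,a',b\in N$ be distinct, and let $J=N\setminus\{a,a',b\}$. Put
\[
R(x)=\sum_{j\in J}(x_{aj}+x_{ja}+x_{a'j}+x_{ja'})-x_{aa'}-x_{a'a}-\sum_{j,j'\in J:\,j\ne j'}x_{jj'}.
\]
The following inequalities and their reverses are FDIs of $\wop$:
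\begin{align*}
R(x)+x_{ab}+x_{a'b}-\sum_{j\in J}x_{jb}&\le4-\frac{(n-5)(n-6)}{2},\\
R(x)-x_{ab}-x_{a'b}+\sum_{j\in J}x_{jb}&\le5-\frac{(n-6)(n-7)}{2}.
\end{align*}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:fdi} with pivot $b$ and with $(S,T)$ equal to $(\{a,a'\},J)$ or $(J,\{a,a'\})$. Here $m=n-1$, and $\sigma=5-n$ or $\sigma=n-5$, respectively, which gives the stated right-hand sides.
\end{proof}

Their less formal Conjecture~2 asks for classes of FDIs with $k\le n-2$ fixed alternatives that contain a variable from every pair of alternatives. For each $k\ge2$, Theorem~\ref{thm:fdi} supplies such a class, with $S\cup\{b\}$ as the set of fixed alternatives.

In total, the $(S,T)$-inequalities with a pivot and their reverses define $2n(2^{n-1}-2)$ facets. These are distinct because the zero coefficients identify the pivot and the orientation, after which the other coefficients at the pivot identify $S$ and $T$. For $n=4$ they are the $48$ facets in the classes $WO_6$ to $WO_9$ of \citet[Table~1]{ey}.

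Finally, \citet{ey} also give a sixth class of VIs, T2-0, which is not part of their facet theorem. With $J=N\setminus\{a,b\}$, it reads
\[
x_{ba}-x_{ab}+\sum_{j\in J}(x_{aj}+x_{jb})-\sum_{j,j'\in J:\,j\ne j'}x_{jj'}\le2-\tbinom{n-4}{2}.
\]
This class can also be understood from its slack. At a weak order with $\tau$ tied unordered pairs in $J$, the slack equals
\[
(x_{ab}-x_{ba}-1)+\sum_{j\in J}(2-x_{aj}-x_{jb})+\tau,
\]
and only the first term can be negative. If $a$ is strictly ahead of $b$, that term is $0$. If they are tied, it is $-1$, and either some $j$ outside their bucket contributes $1$ or $\tau\ge1$. If $b$ is strictly ahead of $a$, it is $-2$, and each of the $n-2$ elements of $J$ contributes at least $1$. Hence T2-0 is valid for $n\ge4$. For $n\ge5$ the last case is never tight, so the face also lies in the hyperplane $x_{ab}=1$ and is not a facet. For $n=4$, T2-0 is one of the facets listed by \citet{ff}.

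\end{document}
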